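\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\mb}{\mathrm{mb}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}

\title{\bf A Short Proof of the Gaussian Approximation for a
Studentized Two-Sample Covariance Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
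Two covariance matrices can be compared by averaging the squared
studentized differences of their sample entries. Shu and Zhu (2026)
justify such a test through a nonasymptotic Gaussian approximation,
which they deduce from a central limit theorem for balls proved by
Stein's method. We give a self-contained proof of their bound under the
same assumptions. It consists of a two-case density estimate for
weighted chi-squared sums and a Lindeberg replacement based on one
scalar Taylor inequality. With one further lemma on entrywise moments,
we also recover their results on studentization, the bootstrap, size,
power and estimated transformations. Several of these become stronger.
In particular, the test has asymptotically correct size as soon as the
number of covariance entries is of smaller order than both sample
sizes, with no condition on the spectrum.
\end{abstract}

\section{Introduction}

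Whether two populations share a covariance matrix is a basic question
of multivariate analysis. In high dimensions, tests are commonly built
from the largest entrywise discrepancy \citep{cai2013,chang2017} or from
a sum of squared discrepancies \citep{li2012}. \citet{shu2026} proposed
a test of the second kind. They transform both samples by one
nonsingular matrix, studentize each entry of the covariance difference,
and calibrate the average square by a Gaussian multiplier bootstrap.

Their null theory rests on their Theorem~1, which we regard as the main
theorem. It bounds the Kolmogorov distance between an oracle statistic
and a weighted sum of chi-squared variables. Its proof consists of
checking the hypotheses of \citet[Theorem~3.2]{fang2024}. That result is
obtained by the multivariate Stein method, and it relies in turn on an
anti-concentration inequality of \citet{gotze2019}. The bootstrap
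analysis imports a Gaussian comparison theorem from the latter paper.

Other approximations for balls are available. Closest to our argument
is that of \citet{xu2014}, who applied the replacement method of
\citet{lindeberg1922} to a smooth function of the squared norm; see also
\citet{pouzo2015} and \citet{wang2021}. Their Theorem~2.2 does not give
the main theorem, since it needs summands with a common covariance and
moments of order greater than four, and its bound has a different form.
Sharp rates have recently been obtained, by considerably longer
arguments, by \citet{naumov2026} for covariances of rank at least five
and by \citet{zhilova2026} in terms of moments of the whitened summands.
For the anti-concentration step, the shortest earlier proof that we know
is that of \citet{bobkov2020}.

This note makes three contributions. First, it proves the main theorem
at full strength without using any of these results. Adding a summand
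$X$ to a partial sum $U$ changes the squared norm by
$2U^\top X+\|X\|^2$. We expand to second order in the first part but
only to first order in the second. The retained terms are then quadratic
in $X$ and cancel exactly, and the remainder needs only fourth moments
and the Cauchy--Schwarz inequality. For anti-concentration we use the
two ingredients of \citet{bobkov2020}, a planar bound and a concavity
estimate, but dispense with their convolution step and one of their
three cases. Second, one lemma on individual entries replaces the
matrix-norm calculations for the feasible statistic, and a one-variable
derivative replaces the Gaussian comparison theorem. Third, these
simplifications weaken the conditions for size validity and power
consistency.

Section~\ref{sec:main} states the results, with theorems and corollaries
numbered as in \citet{shu2026}, and Section~\ref{sec:end} concludes. All
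proofs are in the Appendix. The proof of the main theorem uses only
Lemma~\ref{lem:density}(a) and Lemma~\ref{lem:swap}.

\section{Main Results}\label{sec:main}

\subsection{Problem Setup}

For $i=1,2$, let $y_{i1},\dots,y_{in_i}$ be i.i.d.\ vectors in
$\mathbb R^p$ with covariance $\Sigma_i$, the two samples being
independent. The hypotheses are $H_0:\Sigma_1=\Sigma_2$ and
$H_1:\Sigma_1\ne\Sigma_2$. Fix a deterministic nonsingular matrix $A$
and put
\[
x_{ij}=Ay_{ij},\qquad z_{ij}=x_{ij}-\E x_{ij},\qquad
\Sigma_{iA}=A\Sigma_iA^\top .
\]
Then $H_0$ is equivalent to $\Sigma_{1A}=\Sigma_{2A}$. The map $\vech$
lists the $d=p(p+1)/2$ entries of a symmetric matrix on and above the
diagonal. We write
\[
m=\min(n_1,n_2),\qquad \beta=\frac d{\sqrt m},\qquad
\rho(X,Y)=\sup_r|\PP(X\le r)-\PP(Y\le r)|,
\]
and $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_\op$ for the Euclidean,
Frobenius and operator norms.

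\subsection{Test Statistic}

Let $\bar x_i$ and $\widehat\Sigma_{iA}$ be the mean and the covariance
matrix, with divisor $n_i$, of the $i$th transformed sample. Define
\begin{align*}
h_{ij}&=\vech\{(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^\top
-\widehat\Sigma_{iA}\},&
\widehat\Omega_n&=\sum_{i=1}^2\frac1{n_i^2}\sum_{j=1}^{n_i}h_{ij}h_{ij}^\top,\\
u_{ij}&=\vech(z_{ij}z_{ij}^\top-\Sigma_{iA}),&
\Omega_n&=\sum_{i=1}^2\frac1{n_i}\E(u_{i1}u_{i1}^\top),
\end{align*}
and let $\widehat D$ and $\widetilde D$ be the diagonal parts of
$\widehat\Omega_n$ and $\Omega_n$. Put
$\widehat w=\vech(\widehat\Sigma_{1A}-\widehat\Sigma_{2A})$, and let
$\widetilde w$ be the same vector computed with population means in
place of sample means. The test statistic and its oracle version are
\[
T_n=d^{-1}\|\widehat D^{-1/2}\widehat w\|^2,\qquad
\widetilde T_n=d^{-1}\|\widetilde D^{-1/2}\widetilde w\|^2,
\]
where a zero diagonal entry of $\widehat D$ is given inverse zero. The
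Gaussian reference is
\[
T_Z=d^{-1}\|Z\|^2,\qquad Z\sim N_d(0,R),\qquad
R=\widetilde D^{-1/2}\Omega_n\widetilde D^{-1/2}.
\]
For the eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ of $R$, set
\begin{equation}\label{eq:kappa}
\Lambda_s=\Big(\sum_{k\ge s}\lambda_k^2\Big)^{1/2}\quad(s=1,2),\qquad
\kappa=(\Lambda_1\Lambda_2)^{-1/2}.
\end{equation}
Because $R$ has unit diagonal, $d\le\Lambda_1^2\le\lambda_1d\le d^2$.
The assumptions are those of \citet{shu2026}.

\begin{assumption}\label{a1}
$\E|z_{i1a}|^8\le K_8<\infty$ for $i=1,2$ and $1\le a\le p$.
\end{assumption}
\begin{assumption}\label{a2}
$\Var(z_{i1a}z_{i1b})\ge c_H>0$ for $i=1,2$ and $1\le a\le b\le p$.
\end{assumption}
\begin{assumption}\label{a3}
$\Lambda_2>0$.
\end{assumption}

The numbers $K_8$ and $c_H$ are fixed. The constants $C,C_1,C_2$ depend
on them alone, and $C$ may change from line to line. The main theorem
is the following.

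\begin{theorem}\label{t1}
Under $H_0$ and Assumptions~\ref{a1}--\ref{a3},
\[
\rho(\widetilde T_n,T_Z)\le
C_1\{\kappa^{3/4}\delta_1^{1/4}+\kappa^{2/3}\delta_2^{1/3}\},
\]
where
\[
\delta_1=\frac{\Lambda_1d^2}m+\frac{\lambda_1^{3/2}d^{3/2}}{\sqrt m},
\qquad
\delta_2=\frac{d^2}m+\frac{\lambda_1^{1/2}d^{3/2}}{\sqrt m}.
\]
\end{theorem}

The next two results carry this bound over to the statistic that is
actually computed.

\begin{theorem}\label{t2}
Under $H_0$ and Assumptions~\ref{a1} and~\ref{a2}, there is a constant
$C_2$ such that, if $0<\eta<1$ and $C_2\sqrt{d/(m\eta)}<1/2$, then with
probability at least $1-\eta$,
\[
|T_n-\widetilde T_n|\le\Delta_0(\eta):=\frac{C_2}{\eta\sqrt m}.
\]
\end{theorem}

\begin{corollary}\label{c1}
Under $H_0$ and Assumptions~\ref{a1}--\ref{a3}, for $\eta$ as in
Theorem~\ref{t2},
\[
\rho(T_n,T_Z)\le
C_1\{\kappa^{3/4}\delta_1^{1/4}+\kappa^{2/3}\delta_2^{1/3}\}
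+\eta+2\kappa d\,\Delta_0(\eta).
\]
\end{corollary}

\begin{remark}
\citet{shu2026} state these two results with an error $\Delta(\eta)$
whose first term alone is at least $C_2\sqrt d/(\eta\sqrt m)$. The
versions above therefore imply theirs and save a factor $\sqrt d$ in
this error.
\end{remark}

\subsection{Bootstrap Calibration}

Let $e_{ij}$ be i.i.d.\ standard normal variables independent of the
data, and set
\[
\widehat w^{\mb}=\frac1{n_1}\sum_je_{1j}h_{1j}
-\frac1{n_2}\sum_je_{2j}h_{2j},\qquad
T_n^{\mb}=d^{-1}\|\widehat D^{-1/2}\widehat w^{\mb}\|^2 .
\]
Given the data, $\widehat D^{-1/2}\widehat w^{\mb}$ is centered Gaussian
with covariance
$\widehat R=\widehat D^{-1/2}\widehat\Omega_n\widehat D^{-1/2}$. The test
of level $\alpha\in(0,1)$ rejects when $T_n$ exceeds the conditional
$(1-\alpha)$-quantile $c^{\mb}_{1-\alpha}$ of $T_n^{\mb}$. Write
$\rho^{\mb}$ for the Kolmogorov distance between the conditional law of
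$T_n^{\mb}$ and the law of $T_Z$.

\begin{theorem}\label{t3}
Under Assumptions~\ref{a1}--\ref{a3}, for every $\eta\in(0,1)$, with
probability at least $1-\eta$,
\[
\rho^{\mb}\le C\kappa\sqrt{d^3/(m\eta)}.
\]
\end{theorem}

\begin{corollary}\label{c2}
Under $H_0$ and Assumptions~\ref{a1} and~\ref{a2},
\[
|\PP(T_n>c^{\mb}_{1-\alpha})-\alpha|\le C(d/m)^{1/14}.
\]
In particular, the size tends to $\alpha$ whenever $d/m\to0$.
\end{corollary}

\begin{remark}
The original Theorem~3 also requires $C\sqrt{d^3/(m\eta)}\le\Lambda_2/2$.
The original Corollary~2 requires Assumption~\ref{a3} and several rate
conditions. One of them is $C_2\sqrt{d/(m\eta_n)}<1/2$ with
$\eta_n\to0$, which already forces $d/m\to0$, so Corollary~\ref{c2}
contains it. For $R=I_d$, the original conditions force $d^2/m\to0$.
\end{remark}

\subsection{Power Analysis}

The signal is measured by
\[
\theta=\widetilde D^{-1/2}\vech(\Sigma_{1A}-\Sigma_{2A}),\qquad
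h_n=\|\theta\|^2/d,\qquad J_n=\|\theta\|^2/\Lambda_1\ge h_n .
\]

\begin{theorem}\label{t4}
Under $H_1$ and Assumptions~\ref{a1} and~\ref{a2},
\[
\PP(T_n>c^{\mb}_{1-\alpha})\ge
1-C\Big(\frac dm+\frac1{\sqrt\alpha\,J_n}\Big),
\]
and the factor $\sqrt\alpha$ can be deleted if $h_n>6/\alpha$. Hence, for
fixed $\alpha$, the test is consistent whenever $d/m\to0$ and
$J_n\to\infty$.
\end{theorem}

For $h_n>6/\alpha$ this gives the lower bound $1-C(d/m+1/h_n)$ of
\citet{shu2026}. They prove consistency when either (i) $d/m\to0$ and
$h_n\to\infty$, or (ii) $d^{3/2}/(\sqrt m\Lambda_1)\to0$ and
$J_n\to\infty$. Since $\Lambda_1\le d$, each of these implies the
condition above.

\subsection{Plug-in Estimation of the Transformation}

Let $\widehat T_n$ and $\widehat c^{\,\mb}_{1-\alpha}$ be computed with a
data-dependent matrix $\widehat A$ in place of $A$, where $\widehat A$
stays fixed while the multipliers are drawn. We include the last result
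of \citet{shu2026} for completeness. Its proof is an abridgment of theirs.

\begin{theorem}\label{t5}
Let Assumptions~\ref{a1} and~\ref{a2} hold for $A$. If $d/m\to0$ and
$\sqrt d\,\|\widehat AA^{-1}-I_p\|_\op=o_\PP(1)$, then
$\widehat T_n=T_n\{1+o_\PP(1)\}$ and
$\widehat c^{\,\mb}_{1-\alpha}=c^{\mb}_{1-\alpha}\{1+o_\PP(1)\}$.
\end{theorem}

\section{Concluding Remarks}\label{sec:end}

The Gaussian approximation for this test needs only one-variable
calculus and moment bounds, and $d/m\to0$ suffices for its calibration.
We have not tried to optimize the exponent in Corollary~\ref{c2}.

The condition $d/m\to0$ means $p=o(\sqrt m)$, so the size guarantee does
not reach dimensions comparable to the sample sizes. Some restriction is
to be expected. When $\widehat D$ is invertible, $\widehat R$ has trace
$d$ and rank at most $n_1+n_2$, so that
$\|\widehat R\|_\F^2\ge d^2/(n_1+n_2)$. For $R=I_d$, the conditional
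variance of $T_n^{\mb}$ is then at least $d/(n_1+n_2)$ times the variance
of $T_Z$.

\appendix
\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

For any nonzero vector $\lambda$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$,
define $\Lambda_s$ and $\kappa$ by \eqref{eq:kappa}, and put
\[
Q_\lambda=\sum_k\lambda_kg_k^2,\qquad
\omega(\tau)=\sup_r\PP(r<Q_\lambda\le r+\tau),
\]
with $g_k$ i.i.d.\ standard normal. When $\lambda$ is the spectrum of
$R$, $Q_\lambda$ has the law of $dT_Z$.

Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,0]$
and to $0$ on $[1,\infty)$. A \emph{step of width $\tau$} is a function
$f(s)=\psi\{(s-r)/\tau\}$ with $r\in\mathbb R$. It satisfies
$|f^{(k)}|\le C\tau^{-k}$ for $k\le3$. Since the indicator of
$(-\infty,r]$ lies between the steps starting at $r-\tau$ and at $r$,
every random variable $Y$ satisfies
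\begin{equation}\label{eq:smooth}
\rho(Y,Q_\lambda)\le\omega(\tau)+\sup_f|\E f(Y)-\E f(Q_\lambda)|,
\end{equation}
where $f$ ranges over the steps of width $\tau$. For independent
centered scalars $Y_j$, expanding the power gives
\begin{equation}\label{eq:four}
\E\Big(\sum_jY_j\Big)^4\le3\Big(\sum_j\E Y_j^2\Big)^2+\sum_j\E Y_j^4 .
\end{equation}

Up to constants, both parts of the first lemma are known; see
\citet[Theorem~2.6]{gotze2019} and \citet{bobkov2020} for (a), and
\citet{xu2014} for (b).

\begin{lemma}\label{lem:density}
\textup{(a)} If $\Lambda_2>0$, then $Q_\lambda$ has a density bounded by
$2\kappa$; equivalently, $\omega(\tau)\le2\kappa\tau$ for all $\tau>0$.
\textup{(b)} In all cases, $\omega(\tau)\le2\sqrt{\tau/\Lambda_1}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
(a) Suppose first that $\lambda_2\ge\Lambda_2/2$. Then
$\Lambda_1\le\lambda_1+\Lambda_2\le3\lambda_1$, so
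$\lambda_1\lambda_2\ge\Lambda_1\Lambda_2/6$. Given $g_3,\dots,g_d$, the
event $r<Q_\lambda\le r+\tau$ confines the point
$(\sqrt{\lambda_1}g_1,\sqrt{\lambda_2}g_2)$ to an annulus or disk of area
at most $\pi\tau$. This point has density at most
$1/(2\pi\sqrt{\lambda_1\lambda_2})$, whence $\omega(\tau)\le2\kappa\tau$.

Otherwise the numbers $p_k=4\lambda_k^2/\Lambda_2^2$, $k\ge2$, lie in
$[0,1]$ and sum to $4$. By Bernoulli's inequality
$1+p_kx\ge(1+x)^{p_k}$, the characteristic function $\varphi$ of
$Q_\lambda$ satisfies
\[
|\varphi(t)|^{-4}=\prod_k(1+4\lambda_k^2t^2)
\ge(1+\lambda_1^2t^2)(1+\Lambda_2^2t^2)^4
\ge\Lambda_1^2t^2(1+\Lambda_2^2t^2)^3 .
\]
Fourier inversion and the substitution $s=\Lambda_2t$ bound the density by
\[
\frac\kappa\pi\int_0^\infty s^{-1/2}(1+s^2)^{-3/4}\,ds
\le\frac\kappa\pi\int_0^\infty\min(s^{-1/2},s^{-2})\,ds
=\frac{3\kappa}\pi .
\]

(b) If $\lambda_1\ge\Lambda_1/2$, condition on $g_2,\dots,g_d$. Then $g_1$
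is confined to a set of length at most $2\sqrt{\tau/\lambda_1}$, and its
density is at most $1/\sqrt{2\pi}$. Otherwise $\Lambda_2\ge\Lambda_1/2$,
and (a) gives $\omega(\tau)^2\le\omega(\tau)\le2\sqrt2\,\tau/\Lambda_1$.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $\xi_1,\dots,\xi_n$ be independent centered vectors with
$\sum_j\E\|\xi_j\|^4\le B^2$, and let their sum $W$ have covariance $R$
with spectrum $\lambda$. For every step $f$ of width $\tau$,
\[
|\E f(\|W\|^2)-\E f(Q_\lambda)|\le
C\Big\{\frac{\Lambda_1B(B+\lambda_1)}{\tau^3}
+\frac{B(B+\Lambda_1)}{\tau^2}\Big\},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Let $R_j=\Cov(\xi_j)$, and take $\zeta_j\sim N_d(0,R_j)$ independent of
each other and of the $\xi$'s. Then
$\E\|\zeta_j\|^4=(\tr R_j)^2+2\tr(R_j^2)\le3\E\|\xi_j\|^4$. With
$U_j=\sum_{l<j}\xi_l+\sum_{l>j}\zeta_l$, the difference to be bounded is
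\[
\sum_j\E\{f(\|U_j+\xi_j\|^2)-f(\|U_j+\zeta_j\|^2)\}.
\]
For real $s,a$ and $b\ge0$, Taylor's formula for $f(s+a)$ and the
identity $f(s+a+b)-f(s+a)=\int_0^bf'(s+a+t)\,dt$ give
\begin{equation}\label{eq:taylor}
\big|f(s+a+b)-f(s)-f'(s)(a+b)-\tfrac12f''(s)a^2\big|
\le C\Big(\frac{|a|^3}{\tau^3}+\frac{|a|b+b^2}{\tau^2}\Big).
\end{equation}
Apply this with $s=\|U_j\|^2$, $a_j=2U_j^\top X_j$ and $b_j=\|X_j\|^2$,
once for $X_j=\xi_j$ and once for $X_j=\zeta_j$. Given $U_j$, the
subtracted terms form a polynomial of degree at most two in $X_j$. They
therefore have the same mean for both choices, and only the remainders
have to be summed.

We have $\Cov(U_j)\preceq R$, and \eqref{eq:four} gives
$\E(U_j^\top x)^4\le3(\lambda_1^2+B^2)\|x\|^4$ for each fixed $x$. Since
$X_j$ is independent of $U_j$, both choices satisfy
\[
\sum_j\E a_j^2\le4\sum_j\tr(RR_j)=4\Lambda_1^2,\quad
\sum_j\E a_j^4\le C(\lambda_1^2+B^2)B^2,\quad
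\sum_j\E b_j^2\le3B^2 .
\]
By the Cauchy--Schwarz inequality,
$\sum_j\E|a_j|^3\le C\Lambda_1B(B+\lambda_1)$ and
$\sum_j\E|a_j|b_j\le C\Lambda_1B$. Summing \eqref{eq:taylor} over $j$
proves the lemma.
\end{proof}

We now return to the two samples, and $\lambda$ is the spectrum of the
matrix $R$ of Section~\ref{sec:main}. Under either hypothesis, put
\[
\xi_{ij}=(-1)^{i-1}n_i^{-1}\widetilde D^{-1/2}u_{ij},\qquad
W=\sum_{i,j}\xi_{ij}.
\]
The summands are independent and centered, and $\Cov(W)=R$. Under $H_0$,
$d\widetilde T_n=\|W\|^2$. Assumptions~\ref{a1} and~\ref{a2} give
$\E u_{ijk}^4\le16K_8$ and $\widetilde D_{kk}\ge c_H/n_i$ for $i=1,2$.
Thus $\E\xi_{ijk}^4\le C/n_i^2$, and $\|x\|^4\le d\sum_kx_k^4$ and
\eqref{eq:four} yield
\begin{equation}\label{eq:mom}
\sum_{i,j}\E\|\xi_{ij}\|^4\le C\beta^2,\qquad \E W_k^4\le C .
\end{equation}

The last lemma is not needed for Theorem~\ref{t1}. It starts from the
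expansion of $h_{ij}$ used by \citet{shu2026}. Define
\[
V=\widetilde D^{-1/2}\widehat w-\theta,\qquad
v_k=\widehat D_{kk}/\widetilde D_{kk},\qquad
\G=\{\max_k|v_k-1|\le1/2\},
\]
so that $dT_n=\sum_k(\theta_k+V_k)^2/v_k$ on $\G$.

\begin{lemma}\label{lem:entry}
Under Assumptions~\ref{a1} and~\ref{a2}, $\PP(\G^c)\le Cd/m$,
$\E\|\widehat R-R\|_\F^2\le C\beta^2$, and for every $k$,
\[
\E\big[\{|V_k^2/v_k-W_k^2|+(V_k/v_k-W_k)^2\}1_\G\big]\le C/\sqrt m .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:entry}]
A bar denotes an average over $j$. In the expansion of
$(\sum_jz_{ija})^8$, a product has mean zero unless each of its indices
is repeated. This leaves at most $Cn_i^4$ products, each with mean at most
$K_8$, so $\|\bar z_{ia}\|_{L^8}\le C/\sqrt{n_i}$. If coordinate $k$
corresponds to the entry $(a,b)$, then
\begin{align*}
V_k-W_k&=\widetilde D_{kk}^{-1/2}
(\bar z_{2a}\bar z_{2b}-\bar z_{1a}\bar z_{1b}),\\
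h_{ijk}-u_{ijk}&=2\bar z_{ia}\bar z_{ib}-z_{ija}\bar z_{ib}
-\bar z_{ia}z_{ijb}-\bar u_{ik}.
\end{align*}
By H\"older's inequality and \eqref{eq:four}, both have $L^4$ norm at most
$C/\sqrt m$. Hence the average of $h_{ijk}h_{ijl}$ is within $C/\sqrt m$
in $L^2$ of the average of $u_{ijk}u_{ijl}$, whose variance is at most
$C/m$. As $n_i\widetilde D_{kk}\ge c_H$, the matrix
$S=\widetilde D^{-1/2}\widehat\Omega_n\widetilde D^{-1/2}$ satisfies
\[
\E(S_{kl}-R_{kl})^2\le C/m,\qquad\text{and in particular}\qquad
\E(v_k-1)^2\le C/m .
\]

The first claim follows from Markov's inequality and a union bound. For
the second, note that $S_{kl}=\widehat R_{kl}\sqrt{v_kv_l}$, that
$|\widehat R_{kl}|\le1$, and that $\sqrt{v_kv_l}$ lies between $v_k$ and
$v_l$. Therefore
\[
|\widehat R_{kl}-R_{kl}|\le|S_{kl}-R_{kl}|+|v_k-1|+|v_l-1| .
\]
Finally, on $\G$ the expression in braces is at most
\[
2|V_k-W_k|\,|V_k+W_k|+8(V_k-W_k)^2+6W_k^2|v_k-1|,
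\]
whose mean is at most $C/\sqrt m$ by the Cauchy--Schwarz inequality and
\eqref{eq:mom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Since $\Lambda_1\le\sqrt{\lambda_1d}$, we have
$\Lambda_1\beta(\beta+\lambda_1)\le\delta_1$ and
$\beta(\beta+\Lambda_1)\le\delta_2$. By \eqref{eq:mom},
Lemma~\ref{lem:swap} applies with $B=C\beta$. Together with
\eqref{eq:smooth} and Lemma~\ref{lem:density}(a), it gives
\[
\rho(\widetilde T_n,T_Z)=\rho(\|W\|^2,Q_\lambda)
\le2\kappa\tau+C(\delta_1/\tau^3+\delta_2/\tau^2).
\]
Take $\tau=(\delta_1/\kappa)^{1/4}+(\delta_2/\kappa)^{1/3}$. Then both
$\delta_1/\tau^3$ and $\delta_2/\tau^2$ are at most
$\kappa\tau=\kappa^{3/4}\delta_1^{1/4}+\kappa^{2/3}\delta_2^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Under $H_0$ we have $\theta=0$, so averaging Lemma~\ref{lem:entry} over
$k$ gives
\begin{equation}\label{eq:transfer}
\E\{|T_n-\widetilde T_n|1_\G\}\le C/\sqrt m .
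\end{equation}
By Markov's inequality, the asserted bound fails with probability at most
$Cd/m+C\eta/C_2\le C\eta(C_2^{-2}+C_2^{-1})$. This is at most $\eta$ for
$C_2$ large enough.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
By Theorem~\ref{t2}, $\PP(T_n\le r)$ lies between the two numbers
$\PP\{\widetilde T_n\le r\pm\Delta_0(\eta)\}\pm\eta$. Apply
Theorem~\ref{t1}, and note that $T_Z$ has density at most $2\kappa d$ by
Lemma~\ref{lem:density}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $\hat\lambda$ be the ordered spectrum of $\widehat R$. Given the
data, $dT_n^{\mb}$ has the law of $Q_{\hat\lambda}$. By the inequality of
\citet{hoffman1953}, the Euclidean distance between the ordered spectra
of two symmetric matrices is at most their Frobenius distance. Thus
$s=\sum_k|\hat\lambda_k-\lambda_k|\le\sqrt d\,\|\widehat R-R\|_\F$, and
$\E s^2\le Cd^3/m$ by Lemma~\ref{lem:entry}. By Markov's inequality it
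suffices to show that $\rho^{\mb}\le6\kappa s$.

Fix the data. As $\kappa\Lambda_1\ge1$, we may assume $s\le\Lambda_1/2$.
For $0\le t<1$, the vector $\nu=(1-t)\lambda+t\hat\lambda$ is
nonincreasing, with $\Lambda_1(\nu)\ge\Lambda_1/2$ and
$\Lambda_2(\nu)\ge(1-t)\Lambda_2$. So $Q_\nu$ has density at most
$3\kappa/\sqrt{1-t}$. We differentiate in the weights, a classical device
\citep[see, e.g.,][]{szekely2003}. Multiplying the $\chi^2_1$ density by
its argument gives the $\chi^2_3$ density. Hence, for a step $f$ and an
independent $Y\sim\chi^2_2$,
\[
\frac{\partial}{\partial t}\E f(Q_\nu)
=\sum_k(\hat\lambda_k-\lambda_k)\E\{g_k^2f'(Q_\nu)\}
=\sum_k(\hat\lambda_k-\lambda_k)\E f'(Q_\nu+\nu_kY).
\]
Since $\int|f'|=1$, this is at most $3\kappa s/\sqrt{1-t}$ in absolute
value. Integrate over $t$ and let the width of $f$ tend to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
We may assume $\epsilon=(d/m)^{1/14}\le1$. Then
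$\beta=\epsilon^7\sqrt d\le\epsilon^7\Lambda_1$. Take
$\tau=\epsilon^2\Lambda_1$, so that $\omega(\tau)\le2\epsilon$ by
Lemma~\ref{lem:density}(b). For a step $f$ of width $\tau$,
\eqref{eq:transfer} and Lemma~\ref{lem:swap} give
\[
|\E f(dT_n)-\E f(Q_\lambda)|
\le\PP(\G^c)+C\beta/\tau+C(\epsilon+\epsilon^3)\le C\epsilon .
\]
Thus $\rho(T_n,T_Z)\le C\epsilon$ by \eqref{eq:smooth}.

By Lemma~\ref{lem:entry}, the event
$\mathcal B=\G\cap\{\|\widehat R-R\|_\F\le\epsilon\tau\}$ fails with
probability at most $C\epsilon^8$. On $\mathcal B$, both $\widehat R$ and
$R$ have trace $d$. Given the data, $Q_{\hat\lambda}-Q_\lambda$ therefore
has mean zero and variance
$2\|\hat\lambda-\lambda\|^2\le2\epsilon^2\tau^2$. Since $|f'|\le C/\tau$,
\eqref{eq:smooth} gives $\rho^{\mb}\le C\epsilon$ on $\mathcal B$.

The distribution function $F$ of $T_Z$ is continuous, and strictly
increasing on $[0,\infty)$. By the two bounds just proved, $F(T_n)$ is
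within Kolmogorov distance $C\epsilon$ of the uniform law on $[0,1]$, and
$|F(c^{\mb}_{1-\alpha})-(1-\alpha)|\le C\epsilon$ on $\mathcal B$. The
test rejects exactly when $F(T_n)>F(c^{\mb}_{1-\alpha})$, and the result
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}]
We may assume $d\le m$, so that $\beta\le\Lambda_1$. Put $q=\|\theta\|^2$
and, on $\G$, $r_k=V_k/v_k-W_k$. Using $1/v_k\ge2/3$ and
$2\theta_kr_k\ge-\theta_k^2/6-6r_k^2$, we obtain on $\G$
\[
dT_n\ge d+\frac q2+2\theta^\top W-N,\qquad
N=6\sum_kr_k^2+\Big|\sum_kV_k^2/v_k-d\Big| .
\]
Now $\E\|W\|^2=d$, and expanding the square gives
$\Var\|W\|^2\le2\Lambda_1^2+\sum_{i,j}\E\|\xi_{ij}\|^4\le C\Lambda_1^2$.
With Lemma~\ref{lem:entry}, this yields $\E(N1_\G)\le C\Lambda_1$. Also
$\E(\theta^\top W)^2\le\Lambda_1q$. By Markov's inequality, outside an
event of probability $C(d/m+1/J_n)$, both $\G$ and $dT_n>d+q/3$ hold.

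On $\G$, $dT_n^{\mb}$ has conditional mean $d$ and variance
$2\|\widehat R\|_\F^2$. As in \citet{shu2026}, Chebyshev's inequality gives
$dc^{\mb}_{1-\alpha}\le d+\sqrt{2/\alpha}\,\|\widehat R\|_\F$. Since
$\E\|\widehat R\|_\F\le C\Lambda_1$, the last term exceeds $q/3$ with
probability at most $C/(\sqrt\alpha J_n)$. If $h_n>6/\alpha$, it never
does, because it is at most $2d/\alpha<q/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t5}]
Let $H=\widehat AA^{-1}$, and define $L$ by
$L\vech(X)=\vech(HXH^\top)$ for symmetric $X$. Replacing $A$ by
$\widehat A$ multiplies $\widehat w$, $h_{ij}$ and $\widehat w^{\mb}$ by
$L$. As $\|\vech X\|\le\|X\|_\F\le\sqrt2\|\vech X\|$, we have
$\|L-I_d\|_\op=o_\PP(d^{-1/2})$. Work on $\G$, whose probability tends to
one. There $c_H/(2m)\le\widehat D_{kk}\le C/m$, so
$M=\widehat D^{-1/2}L\widehat D^{1/2}$ also satisfies
$\|M-I_d\|_\op=o_\PP(d^{-1/2})$.

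The ratio of the new $k$th standard error to the old one is the length of
the $k$th row of $M\widehat R^{1/2}$. The rows of $\widehat R^{1/2}$ have
length one and $\|\widehat R^{1/2}\|_\op\le\sqrt d$, so these ratios are
$1+o_\PP(1)$ uniformly in $k$. The studentized versions of $\widehat w$
and $\widehat w^{\mb}$ are therefore multiplied by one matrix that depends
only on the data and is within $o_\PP(1)$ of $I_d$ in operator norm. Their
squared norms change by factors $1+o_\PP(1)$, uniformly in the
multipliers, and so does the conditional quantile.
\end{proof}

\end{document}
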